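# Short automata and long expressions at star height one

Claude

*Autonomous unpublished manuscript*

**Keywords:** Regular expressions, star height, descriptional complexity, hypothesis size

## Abstract

We construct $n$-state deterministic finite automata over two letters whose languages have star height one, although every regular expression for them, of any star height, has size $2^{\Omega(n)}$. This is optimal up to the constant in the exponent. Over growing alphabets, an exponential bound holds even for languages that need stars only on sets of letters. For languages that need stars only on single words and on the whole alphabet, the worst-case size is $n^{\Theta(\log n)}$ over every fixed alphabet with at least two letters.

## 1. Introduction

A learner that reports to a human being should produce a short regular expression (RE). Most learners for regular languages construct a deterministic finite automaton (DFA), and translating it may take exponential space. Fernau [6] therefore designed learners whose hypotheses have star height one. His class $\mathcal{SL}$ of simple looping languages admits a linear translation from its tree-shaped canonical automata to expressions. He motivates the design by identifying unbounded star height as the basic cause of the exponential blow-up. He also suggests admitting wildcards, character groups and longer starred words, and he asks for further classes of DFAs that escape the blow-up.

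How far can this programme be carried? Does star height one, by itself, keep expressions short?

Earlier results are consistent with a positive answer. The exponential lower bounds of Ehrenfeucht and Zeiger [3], Gelade and Neven [7], and Gruber and Holzer [8] concern the walks in highly connected digraphs, or encodings of them. The optimal bound $2^{\Omega(n)}$ for two letters is proved in [8] by showing that the star height is large. In the other direction, an $n$-state automaton over $\Sigma$ of cycle rank $r\ge1$ has an expression of size $|\Sigma|\,n^{O(r\log n)}$, see [9]. The star height of a language is the least cycle rank of a nondeterministic automaton for it [2].

To our knowledge, the best previous lower bound for languages of bounded star height is $n^{\Omega(\log n)}$, proved for finite languages by Gruber and Johannsen [10]. Cseresnyes and Seiwert [1] improved the constant in the exponent and carried bounds for finite languages over to some infinite languages of star height one.

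We show that the answer is negative, and that the cost depends on what stands under the star.

1. *Finite sets of words.* There are binary DFAs with $n$ states whose languages have star height one and require expressions of size $2^{\Omega(n)}$ (Theorem 2). Every binary DFA has an expression of size $O(4^n)$, see [9]. Thus the promise of star height one improves at most the constant in the exponent.
2. *Character groups.* There are DFAs with $2n+1$ states over $n^2$ letters whose languages can be written with stars on sets of letters only, but require $2^{n-1}$ stars (Theorem 1).
3. *Single words and the wildcard.* If a language with an $n$-state DFA can be written with stars of the forms $w^*$ and $\Sigma^*$ only, then size $|\Sigma|\,n^{O(\log n)}$ suffices (Theorem 3). By [10], size $n^{\Omega(\log n)}$ is already needed within $\mathcal{SL}$ over three letters.

All three lower bounds apply to arbitrary expressions, including those that nest their stars.

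*Organization of the paper.* Section 2 fixes notation. Section 3 explains the basic idea in the simpler setting of character groups. Section 4 proves the main result, Section 5 gives the upper bound, and Section 6 lists consequences and open problems.

## 2. Preliminaries

### 2.1. Expressions and automata

Expressions are formed from letters, $\lambda$ and $\emptyset$ by union, concatenation and star. The *size* of an expression is the number of nodes in its syntax tree, and subexpressions are identified with these nodes. The *star height* of a language is the least nesting depth of stars in an expression for it.

DFAs are complete unless stated otherwise. We write $qw$ for the state reached from $q$ on the word $w$. The set of words leading from the initial state to $q$ is $W_q$, and the set of words accepted from $q$ is $L_q$. A *component* of a digraph is a strongly connected component. Logarithms are binary.

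Two facts about $\mathcal{SL}$ will be needed, both immediate from [6, Definitions 1 and 2]. Its expressions have stars on single letters only. It contains every finite language in whose words neighboring letters are always different.

### 2.2. Runs through an expression

We view an expression $E$ as an automaton by Thompson's construction [15]. Each subexpression $F$ has its own two states $\mathrm{in}(F)$ and $\mathrm{out}(F)$. If $F$ is a letter or $\lambda$, they are joined by a transition with that label. All other transitions are labeled $\lambda$:

- For $F=F_1|F_2$, they lead from $\mathrm{in}(F)$ to each $\mathrm{in}(F_i)$, and from each $\mathrm{out}(F_i)$ to $\mathrm{out}(F)$.
- For $F=F_1F_2$, they lead from $\mathrm{in}(F)$ to $\mathrm{in}(F_1)$, from $\mathrm{out}(F_1)$ to $\mathrm{in}(F_2)$, and from $\mathrm{out}(F_2)$ to $\mathrm{out}(F)$.
- For $F=F_1^*$, they lead from each of $\mathrm{in}(F),\mathrm{out}(F_1)$ to each of $\mathrm{in}(F_1),\mathrm{out}(F)$.

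A *run* is a walk from $\mathrm{in}(E)$ to $\mathrm{out}(E)$, and $L(E)$ is the set of labels of runs. A run enters the part belonging to $F$ only at $\mathrm{in}(F)$ and leaves it only from $\mathrm{out}(F)$. The segment from a visit to $\mathrm{in}(F)$ to the next visit to $\mathrm{out}(F)$ is a *traversal* of $F$. If two runs share a state, the beginning of one and the end of the other combine to a run.

## 3. Stars on character groups

### 3.1. Forgiving a mistake

An automaton that checks walks in a graph normally rejects at the first illegal step. Ours will forgive that step under a condition on the rest of the input. The additional accepted words make nested stars unnecessary, but the condition will be expensive for an expression to exploit.

Let $n\ge2$ and $\Sigma_n=\{x_{ij}\mid 1\le i,j\le n\}$. The letter $x_{ij}$ is an arc with *source* $i$ and *target* $j$. A word is a *walk* if the target of each letter is the source of the next. For $A\subseteq\{1,\dots,n\}$, put $\Sigma(A)=\{x_{ij}\mid i,j\in A\}$.

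**Definition 1.** The language $K_n$ is accepted by the DFA with states $1,\dots,n$, $1',\dots,n'$ and a sink $\top$. The initial state is $1$, the final states are $1$ and $\top$, and

$$
i\,x_{kj}=\begin{cases}j&\text{if }k=i,\\ i'&\text{if }k\ne i,\end{cases}
\qquad\qquad
i'\,x_{kj}=\begin{cases}\top&\text{if }k=i,\\ i'&\text{if }k\ne i.\end{cases}
$$

So a first mistake made at vertex $i$ is forgiven if a later letter has source $i$.

**Example 1.** In the walk $x_{12}x_{21}x_{12}x_{23}x_{32}x_{23}x_{31}$, keep the last letter with each source and generalize the rest:

$$\Sigma(\{1,2,3\})^*\,x_{12}\,\Sigma(\{2,3\})^*\,x_{23}\,\Sigma(\{3\})^*\,x_{31}.$$

This expression also describes words that are not walks, such as $x_{12}x_{23}x_{23}x_{31}$. Here the mistake at vertex $3$ is forgiven by the last letter.

**Lemma 1.** *$K_n$ has an expression in which every star is applied to a set of letters.*

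**Proof.** Let $w$ be a nonempty walk from $1$ to $v$. Write $w=w_1a_1\cdots w_ra_r$, where $a_t$ is the last letter with source $i_t$, and $i_1,\dots,i_r$ are all sources occurring in $w$. Put $A_t=\{i_t,\dots,i_r\}$. All letters of $w_ta_t$ have their source in $A_t$. Since $w$ is a walk, $w_t\in\Sigma(A_t)^*$. Hence $w$ belongs to

$$\Sigma(A_1)^*a_1\cdots\Sigma(A_r)^*a_r. \tag{1}$$

Let $Q_t=\{i,i'\mid i\in A_t\}\cup\{\top\}$. Then $1\in Q_1$, and the letters of $\Sigma(A_t)$ map $Q_t$ into itself. The letter $a_t$ sends $i_t$ to the target of $a_t$, sends $i_t'$ to $\top$, and sends $i$ and $i'$ to $i'$ for all other $i\in A_t$. Thus it maps $Q_t$ into $Q_{t+1}$ if $t<r$, and into $\{v,\top\}$ if $t=r$. Therefore (1) is contained in $W_v\cup W_\top$.

Only finitely many products (1) arise. Let $X_v$ be the union of those obtained for $v$, together with $\lambda$ if $v=1$. Then $W_v\subseteq X_v\subseteq W_v\cup W_\top$. If $S_v$ is the set of letters with source $v$, we get

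$$K_n=X_1\cup\bigcup_v X_v\,(\Sigma_n\setminus S_v)\,\Sigma_n^*\,S_v\,\Sigma_n^*. \qquad\square$$

### 3.2. Counting stars

The following proof descends through subexpressions that contain all walks of a subgraph as factors. This idea comes from [3]. Here, however, a single star can serve many vertices, and we show that the set of vertices served must be fitted exactly to the input.

**Theorem 1.** *For $n\ge2$, the language $K_n$ over $n^2$ letters has a DFA with $2n+1$ states and an expression with stars on sets of letters only. Every expression for $K_n$ has at least $2^{n-1}$ stars.*

**Proof.** Only the last assertion remains. Let $L(E)=K_n$. For a state $q$ of the automaton of $E$, let $\tau(q)$ be the set of vertices $v$ such that some word of $W_v$ leads from $\mathrm{in}(E)$ to $q$. For a starred subexpression $F^*$, let $U(F^*)$ be the union of the sets $\tau(\mathrm{in}(G))$ over all subexpressions $G^*$ containing $F^*$, including $F^*$ itself. We show that every set $A$ with $1\in A\subseteq\{1,\dots,n\}$ equals some $U(F^*)$. This gives the bound.

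An *$A$-run* is a run whose label is a closed walk at $1$ in $\Sigma(A)^*$. We first observe:

$$\text{if } q \text{ lies on an $A$-run, then } \tau(q)\subseteq A. \tag{2}$$

Otherwise $uz\in K_n$ for some $u\in W_v$ with $v\notin A$ and some $z\in\Sigma(A)^*$. But $uz$ leads to $v$ or to $v'$, and neither is final.

Let $\emptyset\neq B\subseteq A$. Say that $F$ *carries* $B$ if each walk in $\Sigma(B)^+$ is a factor of the label of some traversal of $F$ in some $A$-run. Then $E$ carries $A$, and a leaf of the syntax tree carries no set.

If $F_1|F_2$ or $F_1F_2$ carries $B$, so does $F_1$ or $F_2$. Otherwise choose a walk missed by $F_1$ and one missed by $F_2$, and take a closed walk $\omega\in\Sigma(B)^+$ containing both. A traversal containing $\omega\omega$ contains $\omega$ within a traversal of $F_1$ or $F_2$, a contradiction. Consequently, every subexpression carrying $B$ contains a starred subexpression carrying $B$.

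Suppose that $F^*$ carries $B$ and that $B'=B\setminus\tau(\mathrm{in}(F))$ is nonempty. An $A$-run cannot visit $\mathrm{in}(F)$ between two consecutive letters of a walk in $\Sigma(B')^+$. Such a walk, when read within a traversal of $F^*$, is therefore read within one traversal of $F$. So $F$ carries $B'$.

Starting with $E$ and $A$, alternate these two steps. The subexpressions decrease strictly, so we reach a star $F^*$ at which $B'$ is empty. Every vertex of $A$ has been removed at $F^*$ or at a star containing it, whence $A\subseteq U(F^*)$. Moreover, some $A$-run reads a letter inside $F^*$. It visits $\mathrm{in}(G)$ for every $G^*$ containing $F^*$, so (2) gives $U(F^*)\subseteq A$. $\square$

## 4. Working with two letters

Coding $\Sigma_n$ in binary would increase the number of states by more than a constant factor. We therefore use a different condition for forgiveness. The input will have two tracks, a walk and a clock. A mistake in the walk is forgiven if the clock shows an error just after it.

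The clock cannot run forever without an error, and errors provide places at which the iterations of a star may begin. This gives star height one. But the clock can run without error for exponentially many steps, during which an expression must follow the walk exactly.

Throughout this section, $n$ is sufficiently large and $\ell=\lfloor(\log n)/14\rfloor$. We make no effort to optimize constants.

### 4.1. Choosing the graph

**Lemma 2.** *There is an alphabet $\Gamma$, independent of $n$, and a digraph $G$ with arc labels in $\Gamma$ and vertex set $V$, where $6n\le|V|\le8n$, such that:*

- *(G1) Distinct arcs with the same source or the same target have distinct labels.*
- *(G2) No word of length $\ell$ labels walks starting at two different vertices.*
- *(G3) For each $U\subseteq V$ with $|U|\le n$, the digraph $G-U$ has a component $H_U$ with more than $|V|/2$ vertices.*

**Proof.** We use the deletion method of Erdős [5]. On $8n$ vertices, choose each arc between distinct vertices independently with probability $16/n$.

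- The probability that there are disjoint $n$-sets $X,Y$ with no arc from $X$ to $Y$ is at most $4^{8n}e^{-16n}=o(1)$.
- The expected number of directed cycles of length at most $\ell$ is at most $\sum_{j\le\ell}128^j\le2\sqrt n$. With probability $1-o(1)$, there are at most $n$ of them.
- With probability at least $1/2$, there are at most $2048n$ arcs. In that case, at most $n$ vertices have total degree above $D=2^{12}$.

Fix an outcome that is favorable in all three respects. Delete the vertices of degree above $D$ and one vertex from each cycle of length at most $\ell$. This leaves $G$, with $|V|\ge6n$.

For (G3), list the vertices of $G-U$ component by component in topological order. Some arc leads from the last $n$ vertices to the first $n$. Its ends must lie in one component, which contains all vertices listed between them. This component has at least $|V|-3n+2>|V|/2$ vertices.

Color the arcs greedily with $2D$ colors so that arcs with a common source or a common target get different colors. Choose a uniformly random map $f:V\to\{1,\dots,\kappa\}$, where $\kappa=2^{84}$. Label each arc by its color and the $f$-value of its source. Then (G1) holds.

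Consider walks $u_0,\dots,u_\ell$ and $v_0,\dots,v_\ell$ with the same color sequence and $u_0\ne v_0$. There are at most $(8n)^2D^\ell\le2^{41\ell}$ such pairs. By the coloring, $u_i\ne v_i$ for all $i$. Since $G$ has no short cycles, $u_0,\dots,u_{\ell-1}$ are distinct. The undirected graph with edges $\{u_i,v_i\}$, $i<\ell$, thus has at least $\ell$ non-isolated vertices and contains a forest with at least $\ell/2$ edges.

It follows that the two walks get equal labels with probability at most $\kappa^{-\ell/2}=2^{-42\ell}$. By the union bound, some $f$ satisfies (G2). $\square$

### 4.2. Building the clock

Let $C=\{0,1,\#\}$, and call $0$ and $1$ *bits*. Forcing exponentially long words by forbidding easily detected errors is a familiar device, see [13,4]. We need errors that can be detected from each of $\ell$ consecutive starting positions, using only $O(n)$ states.

**Lemma 3.** *There is a language $P=PC^*$ over $C$ with the following properties. Call a word $x$ with $|x|\ge\ell$ a* trigger *if, for each $1\le j\le\ell$, deleting the first $j$ letters of $x$ leaves a word of $P$.*

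- *(P1) $P$ has a DFA with $O(n)$ states whose only cycles are loops and whose only final state is a sink $\top$.*
- *(P2) For some $R$, every word in $C^R$ has a trigger as a factor.*
- *(P3) Some word $\zeta$ of length $2^n$ has no factor in $P$.*

**Proof.** Take a primitive polynomial $\sum_{j=0}^np_jX^j$ of degree $n$ over $\mathrm{GF}(2)$. Such a polynomial exists for every $n$. In a nonzero solution of the recurrence $\sum_jp_j\beta_{i+j}=0$, any $2^n-1$ consecutive windows of length $n$ are exactly the nonzero vectors of length $n$ [12, Chapters 3 and 8].

Call a bit string $\beta_0\cdots\beta_n$ *faulty* if $\sum_jp_j\beta_j=1$ or if it begins with $0^{n-1}$. Every bit string of length $2^n+n$ has a faulty factor. Indeed, if it obeys the recurrence, then it is zero or has $0^{n-1}1$ among its first $2^n-1$ windows. On the other hand, start a nonzero solution one step after the window $0^{n-1}1$. Its first $2^n$ bits have no faulty factor.

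A *defect* is the word $\#^{\ell+1}$ or a word $\beta\#^j\beta'$ with bits $\beta,\beta'$ and $0\le j<\ell$. Let $P$ consist of the words that satisfy at least one of these conditions:

(a) A defect occurs within the first $2\ell$ letters.

(b) There are at least $n+1$ bits, and the first $n+1$ of them form a faulty string.

Clearly $P=PC^*$.

For (P1), store the first $2\ell$ letters in a tree with fewer than $3^{2\ell+1}=O(n)$ nodes, entering $\top$ when a defect appears. Afterwards, store only the number of bits read, the partial sum $\sum_j p_j\beta_j$, and whether a $1$ has occurred among the first $n-1$ bits. These $O(n)$ states loop on $\#$. On bit number $n+1$, enter $\top$ or a rejecting sink according to (b).

For (P2), take a word of length $R=\ell+(\ell+1)(2^n+n+1)$. Suppose a defect occurs after its first $\ell$ letters. Defects have length at most $\ell+1$, so the defect together with the preceding $\ell$ letters is a trigger by (a).

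Otherwise, the part after the first $\ell$ letters contains at least $2^n+n+1$ bits, with exactly $\#^\ell$ between consecutive ones. The bits after the first of these contain a faulty factor $\beta_0\cdots\beta_n$. The corresponding factor $\#^\ell\beta_0\cdots\#^\ell\beta_n$ is a trigger by (b).

For (P3), put $\#^\ell$ before each bit of the fault-free string found above, and take the prefix of length $2^n$. $\square$

### 4.3. Assembling the automaton

**Definition 2.** Let $\Delta=\Gamma\times C$ and fix $v_0\in H_\emptyset$. The DFA $M_n$ over $\Delta$ has as states the vertices of $G$ and the states of the *clock automaton* from (P1).

- From $v\in V$, on the letter $(\gamma,c)$, it follows the arc labeled $\gamma$ if there is one. Otherwise it moves to the initial state of the clock automaton.
- Within the clock automaton, it reads the second track only.

Its initial state is $v_0$, and its final states are $v_0$ and $\top$. Let $J_n$ be its language.

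Thus $M_n$ has $O(n)$ states over an alphabet independent of $n$.

**Lemma 4.** *$J_n$ has star height one.*

**Proof.** A *block* is a word over $\Delta$ whose first track labels a walk in $G$ and whose second track begins with a trigger. By (G1) and (G2), this walk is unique. Suppose it leads from $s$ to $e$. The block takes $M_n$ from $s$ to $e$. From any other vertex, $M_n$ leaves $V$ on the $j$th letter for some $j\le\ell$, by (G2). The rest of the second track is in $P$, so $M_n$ reaches $\top$. Hence

$$\text{a block whose walk ends in } e \text{ maps } V\cup\{\top\} \text{ into } \{e,\top\}. \tag{3}$$

For $v\in V$, let $I_v$ consist of the words of $W_v$ shorter than $2R$. Let $B_v$ consist of the blocks shorter than $2R$ whose walk ends in $v$. These sets are finite. Put $I=\bigcup_vI_v$, $B=\bigcup_vB_v$, and

$$X_v=I_v\cup I\,B^*B_v.$$

By (3), $X_v\subseteq W_v\cup W_\top$.

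Conversely, let $w\in W_v$. If $|w|<R$, then $w\in I_v$. Otherwise, divide $w$ into segments of length $R$ and a shorter remainder. By (P2), choose a trigger in the second track of each full segment, and cut $w$ just before each chosen trigger. All resulting pieces are shorter than $2R$. The first is in $I$, the others are in $B$, and the last is in $B_v$. Thus $W_v\subseteq X_v$.

Let $N_v$ be the set of letters on which $M_n$ leaves $V$ from $v$, and let $\widehat P$ be the set of words whose second track is in $P$. Since $\top$ is an accepting sink,

$$J_n=X_{v_0}\cup\bigcup_{v\in V}X_v\,N_v\,\widehat P.$$

By (P1), $\widehat P$ is a finite union of products of letters and starred sets of letters. So no stars are nested. Since $J_n$ is infinite, its star height is exactly one. $\square$

### 4.4. Bounding expressions from below

A *test word* is a word whose first track labels a closed walk at $v_0$ and whose second track is a prefix of $\zeta$. Each closed walk at $v_0$ of length at most $2^n$ gives a test word, and all test words are in $J_n$.

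As in [8], we compare the small separators of an expression with the connectivity of a graph. We must do so using only test words, whose length is bounded.

**Lemma 5.** *If $L(E)\subseteq J_n$ and $L(E)$ contains all test words, then $E$ has at least $(3/2)^{\lfloor n/2\rfloor}$ occurrences of letters.*

**Proof.** Fix one run for each test word. Suppose the runs for $uz$ and $u'z'$ visit the same state $q$ after reading $u$ and $u'$, respectively. Then $uz'\in J_n$.

If $M_n$ left $V$ while reading the suffix $z'$ of this word, the clock automaton would receive a factor of $\zeta$ and reject by (P3). Hence the first track of $z'$ labels a walk to $v_0$ both from the vertex $v_0u$ and from the vertex $v_0u'$. Following these walks backwards and using (G1), we obtain $v_0u=v_0u'$. So each state $q$ on a fixed run determines a single vertex $\tau(q)$.

Let $\Pi$ be a set of letter occurrences of $E$. Say that $\Pi$ *covers* a nonempty walk $\omega$ if $\omega$ is a segment of the walk of some test word and the fixed run reads this segment using only occurrences in $\Pi$. Nonempty segments of covered walks are covered.

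Let $s$ be the number of letter occurrences in $E$, let $k=\lfloor n/2\rfloor$, and put $T_i=2^{n-1-i}-8n$. Then $T_k\ge1$ and $T_i=2T_{i+1}+8n$. For $i=0,\dots,k$, we construct $U_i\subseteq V$ and a set $\Pi_i$ such that

$$|U_i|\le2i,\qquad|\Pi_i|\le(2/3)^is,$$

and $\Pi_i$ covers every nonempty walk in $H_{U_i}$ of length at most $T_i$.

The last property implies $|\Pi_i|\ge2$. Indeed, $H_{U_i}$ has arcs with different targets, and an occurrence $a$ only reads arcs with target $\tau(\mathrm{out}(a))$. The case $i=k$ therefore proves the lemma.

Let $U_0=\emptyset$, and let $\Pi_0$ contain all occurrences. A walk in $H_\emptyset$ of length at most $T_0$ extends to a closed walk at $v_0$ of length at most $T_0+16n\le2^n$, as required.

Suppose $U_i$ and $\Pi_i$ are given and $i<k$. Descend the syntax tree, always entering a child with the most occurrences from $\Pi_i$, until at most $2|\Pi_i|/3$ remain. Since $|\Pi_i|\ge2$, we reach such a subexpression $F$, and it contains more than $|\Pi_i|/3$ of them. Split $\Pi_i$ into the occurrences $\Pi'$ inside $F$ and $\Pi''$ outside $F$. Both sets have size at most $2|\Pi_i|/3$.

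Obtain $U_{i+1}$ by adding $\tau(\mathrm{in}(F))$ and $\tau(\mathrm{out}(F))$ to $U_i$, where these are defined. The component $H=H_{U_{i+1}}$ meets $H_{U_i}$, as each has more than $|V|/2$ vertices. So $H\subseteq H_{U_i}$.

A nonempty walk in $H$ of length at most $T_i$ is covered by $\Pi_i$. Between two of its arcs, the covering run visits neither $\mathrm{in}(F)$ nor $\mathrm{out}(F)$, because $H$ avoids $U_{i+1}$. Hence the walk is covered by $\Pi'$ alone or by $\Pi''$ alone.

Suppose each of $\Pi'$ and $\Pi''$ fails to cover some nonempty walk in $H$ of length at most $T_{i+1}$. Join these two walks by a path in $H$. The result has length at most $2T_{i+1}+8n=T_i$ and is covered by neither set, a contradiction. So one of the two sets can serve as $\Pi_{i+1}$. $\square$

### 4.5. Coding the letters

**Theorem 2.** *There is an $\varepsilon>0$ such that, for every sufficiently large $N$, some language over $\{a,b\}$ has star height one and a DFA with at most $N$ states, while every regular expression for it has at least $2^{\varepsilon N}$ occurrences of letters.*

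**Proof.** Write $\Delta=\{d_1,\dots,d_m\}$ and define the morphism $h(d_i)=a^{i-1}ba^{m-i}$. By Lemma 4, the infinite language $h(J_n)$ has star height one. Replacing the transitions out of each state of $M_n$ by a prefix tree for the code words, and adding a rejecting sink, gives a DFA for it with $O(m^2n)=O(n)$ states.

Let $E$ describe $h(J_n)$. Suppose an occurrence is read as letter number $r$ in one run and as letter number $r'$ in another. Combining the runs gives an accepted word whose length is congruent to $r-r'$ modulo $m$. Hence $r\equiv r'\pmod m$.

Replace each occurrence of $b$ that is read at positions congruent to $i$ by $d_i$, and replace all other letter occurrences by $\lambda$. Runs labeled $h(w)$ become runs labeled $w$, so the new expression describes $J_n$. By Lemma 5, $E$ has at least $(3/2)^{\lfloor n/2\rfloor}$ letter occurrences. Finally, choose $n=\lfloor\delta N\rfloor$ for a sufficiently small constant $\delta>0$. $\square$

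## 5. Stars on words and wildcards

**Definition 3.** An expression over $\Sigma$ is *elementary* if each of its starred subexpressions is $\Sigma^*$ or $w^*$ for a word $w$.

Elementary expressions include the simple looping expressions of [6], their extension by multiplicities, and expressions with arbitrary starred words.

### 5.1. An upper bound

The first lemma is the standard conversion of acyclic automata [3,4], applied to components.

**Lemma 6.** *Consider an automaton with $m\ge2$ states. Suppose that an expression $Y(p,q)$ of size at most $s$ is given whenever $p,q$ lie in a common component. Form the union of all products*

$$Y(p_1,q_1)\,a_1\,Y(p_2,q_2)\cdots a_{t-1}\,Y(p_t,q_t),$$

*where $p_1$ is initial, $q_t$ is final, and each $a_i$ labels a transition from $q_i$ to a state $p_{i+1}$ in another component. This union has an expression of size $(s+|\Sigma|)m^{O(\log m)}$ whose starred subexpressions all come from the $Y(p,q)$.*

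**Proof.** Form an acyclic digraph with two nodes $p^-,p^+$ per state. Join $p^-$ to $q^+$ by an arc labeled $Y(p,q)$ whenever this is given. If there are transitions from $q$ to a state $p$ in another component, join $q^+$ to $p^-$ by an arc labeled with the union of their letters.

Let $E_0(x,y)$ be $\lambda$ if $x=y$, the label of the arc from $x$ to $y$ if there is one, and $\emptyset$ otherwise. Put $E_{j+1}(x,y)=\bigcup_zE_j(x,z)E_j(z,y)$. Each step multiplies the size by $O(m)$, and $\lceil\log 2m\rceil$ steps account for all paths. $\square$

Now let $M$ be a DFA with $n$ states, all reachable, whose language $L$ has an elementary expression. Call a pair $(q,r)$ *bad* if $r$ is reachable from $q$ and $L_q\not\subseteq L_r$. The *pair graph* has the bad pairs as vertices. It has an arc labeled $a$ from $(q,r)$ to $(qa,ra)$ whenever both are bad. The insertion argument below is the one familiar from languages of dot-depth $1/2$, see [14,11].

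**Lemma 7.** *Each vertex of the pair graph has at most one outgoing arc within its component.*

**Proof.** Otherwise some bad pair $(q,r)$ is fixed by words $x,x'$ with different first letters. Taking powers, we may assume $|x|=|x'|$. Choose $u\in W_q$, a word $y$ with $qy=r$, and $v\in L_q\setminus L_r$. For every $t$, the $2^t$ words $ux_1\cdots x_tv$ with $x_i\in\{x,x'\}$ are in $L$ and have the same length $O(t)$.

Write $L$ as a finite union of products of words, starred words and copies of $\Sigma^*$, and match one of these $2^t$ words against such a product. A factor matched by $\Sigma^*$ cannot cross a boundary between the pieces $u,x_1,\dots,x_t,v$. Otherwise inserting $y$ at that boundary would preserve the match, although the new word leads $M$ to the rejecting state $rv$.

So each factor matched by $\Sigma^*$ has length at most $\max(|u|,|x|,|v|)$. For all $t$, our words therefore lie in one fixed finite union of products of words and starred words. Such a language has only polynomially many words of each length, a contradiction. $\square$

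**Theorem 3.** *If $L\subseteq\Sigma^*$ has an elementary expression and a DFA with $n\ge2$ states, then $L$ has an elementary expression of size $|\Sigma|\,n^{O(\log n)}$.*

**Proof.** Discard unreachable states and put $k=n^2$. Let $Z$ consist of $\lambda$ and the labels of walks that stay within one component of the pair graph. By Lemma 7, the nonempty words of $Z$ are the nonempty prefixes of at most $k$ infinite periodic words, each of period at most $k$. Two distinct such infinite words differ within their first $k^2$ letters. So $Z$ has an incomplete DFA $D$ with $O(k^3)$ states, all final: take the prefix tree up to depth $k^2$ and attach a cycle to each node at that depth. Let $d_0$ be its initial state.

A *unit* is a word $za\notin Z$ with $z\in Z$ and $a\in\Sigma$. Since $Z$ is closed under prefixes, each word factors uniquely into units followed by a word of $Z$.

Define an automaton on triples $(q,d,i)$, where $q$ is a state of $M$, $d$ is a state of $D$, and $0\le i\le k$. On a letter $a$, it moves to $(qa,da,i)$ if $da$ is defined. Otherwise it moves to $(qa,d_0,i+1)$, provided $i<k$. Thus it simulates $M$ and counts up to $k$ units.

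This automaton has $n^{O(1)}$ states. Each of them has at most one outgoing transition within its component, because the same holds in $D$. The words leading between two states of one component are therefore described by $\lambda$ or by an expression $z^*y$ of size $n^{O(1)}$. By Lemma 6, each language

$$Z_i(p,q)=\{w\mid pw=q\text{ and }w\text{ has exactly }i\text{ units}\},\qquad 0\le i\le k,$$

has an elementary expression of size $|\Sigma|\,n^{O(\log n)}$.

For $p,q$ in a common component $S$ of $M$, put

$$Y(p,q)=\bigcup_{i\le k}Z_i(p,q)\ \cup\ \bigcup_{p'\in S}\Sigma^*Z_k(p',q).$$

We claim that

$$\{w\mid pw=q\}\ \subseteq\ Y(p,q)\ \subseteq\ \{w\mid L_q\subseteq L_{pw}\}. \tag{4}$$

For the first inclusion, if $w$ has more than $k$ units, let $\Sigma^*$ match all units but the last $k$.

For the second, only words $yv$ with $y\in\Sigma^*$ and $v\in Z_k(p',q)$ need attention. Suppose $L_q\not\subseteq L_{pyv}$. For each prefix $v_1$ of $v$, the state $p'v_1$ lies in $S$, so $pyv_1$ is reachable from it. Also $L_{p'v_1}\not\subseteq L_{pyv_1}$, since inclusion persists when both states read the same word. Thus $v$ labels a walk in the pair graph. This walk changes component at most $k-1$ times. But each of the $k$ units of $v$ requires a change, because it is not in $Z$. This contradiction proves (4).

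Apply Lemma 6 to $M$ and the $Y(p,q)$. The result is elementary and has the asserted size. By the first inclusion of (4), it describes every word of $L$. By the second inclusion and induction along a product, each word it describes leads to a state $r$ with $L_{q_t}\subseteq L_r$ for a final state $q_t$. So $r$ is final, and the word is in $L$. $\square$

### 5.2. Returning to $\mathcal{SL}$

For infinitely many $n$, there are finite languages over $\{a,b\}$ with $n$-state DFAs that require expressions of size $n^{\Omega(\log n)}$ [10]. Hence Theorem 3 is optimal up to the constant in the exponent. This bound transfers directly to Fernau's class.

**Corollary 1.** *Over three letters, the worst-case size of a shortest expression for a language in $\mathcal{SL}$ with an $n$-state DFA is $n^{O(\log n)}$, and it is $n^{\Omega(\log n)}$ for infinitely many $n$.*

**Proof.** The upper bound is a case of Theorem 3. For the lower bound, apply $a\mapsto ac$, $b\mapsto bc$ to the languages of [10]. The images have DFAs with $O(n)$ states. They are finite and have no equal neighboring letters, so they lie in $\mathcal{SL}$. Replacing $c$ by $\lambda$ turns an expression for an image into one for the original language. $\square$

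**Remark 1.** The linear translation in [6] starts from a simple looping automaton. Remark 1 of that paper asserts that this automaton is only polynomially larger than the minimal DFA, and this needs correction. The language $\{ac,bc\}^k$ has a DFA with $2k+2$ states, whereas its simple looping automaton is a prefix tree with $2^k$ leaves. The learnability results of [6] are unaffected.

## 6. Consequences and open problems

Theorems 1 and 2 bound the size of every correct expression. They therefore apply to any learner that outputs expressions and whose target class contains the languages concerned, whatever data or queries it uses. Restricting the targets to star height one does not suffice to avoid hypotheses that are exponential in the number of DFA states. Restricting them to languages with elementary expressions does guarantee that quasi-polynomial hypotheses exist. Theorem 2 also shows that, in the bound $|\Sigma|\,n^{O(r\log n)}$ recalled in the introduction, the cycle rank of the automaton cannot be replaced by the star height of its language.

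Two questions remain.

- Theorem 1 uses a growing alphabet, and Theorem 2 uses stars on sets of long words. What is the worst case over a fixed alphabet for languages that need stars only on sets of letters?
- The constant in Theorem 2 is very small. Is the optimal base of the exponential for binary languages of star height one smaller than that for arbitrary binary regular languages?
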